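# Realization of Piecewise Linear Trajectories with One Reset Map or without State Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Westra, Petreczky and Peeters proved that a piecewise-analytic trajectory has a piecewise-linear realization if and only if its Hankel matrix has finite rank $n$. Their realization has one discrete state, but its continuous state jumps to freely chosen values. We show that the same condition gives a realization with one discrete state, one initial state and one fixed linear reset map, in dimension $5n+3$. We also find the least dimension when finitely many modes and linear resets are allowed. A realization without any jumps exists if and only if, in addition, an invariant $w$ of the trajectory, its width, is finite. Then dimension $nw+1$ and $w(n(w-1)+1)$ modes suffice, and for $w\ge2$ both bounds are sharp. For exponentially bounded trajectories with a positive dwell time, two modes suffice. In all results the event times are unobserved and are chosen depending on the trajectory.

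## 1. Introduction

This paper asks when a given function of time is the output of a hybrid system whose jumps are linear, or absent.

**Contribution of the paper.** The main result of Westra, Petreczky and Peeters (2011), cited below as [WPP], concerns *piecewise-linear systems* (PWLs). It says that a piecewise-analytic map $f$ has a PWL realization exactly when its Hankel rank $n$ is finite, and that one discrete state and dimension $n$ then suffice. At each event of a PWL the new state is picked freely from a given set, which is usually infinite. We remove this freedom.

- Under the same hypothesis, $f$ is realized with one discrete state, one initial state and one linear reset map, in dimension $5n+3$ (Theorem 1).
- If finitely many modes and linear reset maps are allowed, the least dimension is given by an exact rank formula. Its worst-case value is $2n$ (Theorem 2).
- The map $f$ is realized by a switched linear system with continuous state if and only if both its Hankel rank and its width $w$ are finite. The least number of modes distinguishable from the output equals $w$ (Theorem 3).
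- Such a realization exists with dimension $nw+1$ and $w(n(w-1)+1)$ modes. For all $n\ge1$ and $w\ge2$, some scalar $f$ needs both numbers (Theorem 4).
- If $f$ has finite Hankel rank, is exponentially bounded, and its pieces have lengths bounded below, then two modes and dimension at most $4n+6$ suffice, without jumps (Theorem 5).

As in [WPP], no mechanism for triggering events is prescribed. Our constructions use events that are invisible in the output, and their timing depends on the future of $f$.

**Motivation.** The authors of [WPP] call their realization problem ill-posed, because the data never force a second discrete state. It is natural to suspect the free resets. Theorem 1 shows that the collapse to one discrete state persists when the reset is a fixed matrix. Theorem 3 shows that it ends when jumps are forbidden, and that the data then determine an intrinsic number of discrete states.

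**Related work.** Petreczky (2006) and Petreczky and van Schuppen (2010) develop realization theory for continuous-time linear switched and linear hybrid systems. There the events and their times are inputs, and the object to be realized is an input-output map. Here only one output trajectory is given, and the events have to be constructed. Vidal et al. (2003) study when the events of a given system can be recovered from its output.

Briat (2016) rewrites switched systems as impulsive systems with several jump maps. Teng, Liu and Sreenath (2026) embed hybrid systems with guards and deterministic resets into continuous nonlinear vector fields. We know of no earlier characterization of the individual output trajectories of continuous-time switched linear systems with unobserved switching.

Three ideas in the proofs are borrowed. Block cyclic shifts were used by Blondel and Tsitsiklis (1997) to reduce many matrices to two. Covering a set by Lipschitz graphs through a cone order and Dilworth's theorem appears in Alberti, Csörnyei and Preiss (2005). Producing convex combinations of velocities by switching is standard in control theory.

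**Outline of the paper.** §2 defines the systems and recalls the result of [WPP]. §3 treats linear resets and §4 treats systems without jumps.

**Notation.** Time runs over $T=[0,\infty)$. Norms are Euclidean unless marked otherwise. The vectors $e_k$ form the standard basis, and $\mathbf 1$ is the all-ones vector. We put $\mu_d(s)=(s,s^2,\dots,s^d)^T$. Derivatives at event times are taken from the right.

## 2. Linear hybrid systems (LHS)

**Definition 1 (LHS).** A *linear hybrid system* of dimension $N$ consists of a finite set $Q$ of modes, matrices $A_q,J_{q,q'}\in\mathbb R^{N\times N}$ and $C_q\in\mathbb R^{p\times N}$ for $q,q'\in Q$, and an initial state $z_0\in\mathbb R^N$.

An *execution* is given by event times $0=s_0<s_1<\cdots$, finitely many or tending to infinity, and by modes $q_0,q_1,\dots$. Consecutive modes may coincide. The state and output obey $z(0)=z_0$ and

$$\dot z=A_{q_k}z,\quad y=C_{q_k}z\ \text{ on }[s_k,s_{k+1}),\qquad z(s_{k+1})=J_{q_k,q_{k+1}}z(s_{k+1}^-).$$

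After a last event the mode stays fixed. We write $q(t)$ for the active mode. The system *realizes* $f:T\to\mathbb R^p$ if $y=f$ for some execution. It is *jump-free* if every $J_{q,q'}$ is the identity.

In a PWL the reset equation is replaced by the requirement that the new state lie in a set attached to the new mode. Taking these sets to be $\mathbb R^N$ shows that every output of an LHS is an output of a PWL. Our dimension is that of the common state space. It agrees with the continuous dimension of [WPP] when there is one mode.

Throughout, $f$ is not identically zero. For piecewise-analytic $f$, let $t_0=0$ and let $t_1<t_2<\cdots$ be the points of non-analyticity, finitely many or tending to infinity. Let $I_f$ be the set of indices. The intervals $[t_i,t_{i+1})$ are the *pieces*, and $h_i=t_{i+1}-t_i$ are their lengths. A last piece has length $\infty$. The *Hankel matrix* $H_f$ has the block $f^{(k+l)}(t_i)$ in row $k$ and column $(l,i)$, for $k,l\ge0$ and $i\in I_f$.

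**Theorem A ([WPP], Theorems 1 and 2).** *The map $f$ has a PWL realization if and only if it is piecewise-analytic and $n=\operatorname{rank}H_f<\infty$. In that case there are an observable pair $(C,A)$ with $A\in\mathbb R^{n\times n}$ and a map $x:T\to\mathbb R^n$ such that $f=Cx$ and $\dot x=Ax$ on every piece.*

We keep this notation and put

$$x_i=x(t_i),\qquad x_i^-=x(t_i^-),\qquad \Delta_i=x_i-x_i^-.$$

For $i\ge1$ we have $\Delta_i\ne0$, since $f$ is not analytic at $t_i$.

For any observable pair $(C,A)$ and any piecewise solution $x$ with $f=Cx$, column $(l,i)$ of $H_f$ is the image of $A^lx_i$ under an injective linear map. So $\operatorname{rank}H_f$ is the dimension of the smallest $A$-invariant subspace containing the values of $x$.

Let $\mathcal O$ be the observability matrix of $(C,A)$ and $\mathcal O^+$ a left inverse. Given an LHS, put

$$L_q=\mathcal O^+\begin{bmatrix}C_q^T&(C_qA_q)^T&\cdots&(C_qA_q^{n-1})^T\end{bmatrix}^T.$$

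If an execution has output $f$, then each $t_i$ is an event time, and comparing derivatives gives

$$x(t)=L_{q(t)}z(t)\qquad(t\in T).\tag{1}$$

**Problem 1.** Decide when $f$ is realized by an LHS, or by a jump-free LHS, and determine the dimension and number of modes required.

**Remark 1.** Events inside the pieces are indispensable. Let $f$ be constant on each $[i,i+1)$, with algebraically independent values. Then $n=1$. If all event times were integers, these values would lie in the field generated by the finitely many entries of $z_0$, $C_q$, $e^{A_q}$ and $J_{q,q'}$, which is impossible.

## 3. Realization theory with linear resets

### 3.1 Existence of a realization

**Theorem 1 (One mode and one reset map).** *The following are equivalent.*

1. *The map $f$ has a PWL realization.*
2. *The map $f$ is piecewise-analytic and $n=\operatorname{rank}H_f<\infty$.*
3. *The map $f$ is realized by an LHS with one mode.*

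*The LHS can be chosen of dimension $5n+3$, with matrices that depend only on $(C,A)$.*

No growth or dwell-time condition is needed. All the jumps of $f$ are encoded in the event times, by means of the following device.

**Definition 2 (Register).** Let $m\ge n+1$ and $E=\{v\in\mathbb R^m:\mathbf 1^Tv=0\}$. Define $m\times m$ matrices by

$$Re_k=e_{k-1}\ \ (\text{indices mod }m),\qquad S=(e_1-\mathbf 1/m)\mathbf 1^T,\qquad \Phi(\tau)=Re^{\tau S}.$$

Fix linear maps $P:\mathbb R^m\to\mathbb R^n$ and $P':\mathbb R^n\to E$ with $P\mathbf 1=0$ and $PP'=I_n$.

**Proposition 1.** *Let $v,v'\in E$ and $\bar\tau\in\mathbb R$, and put $(\tau_1,\dots,\tau_m)^T=\bar\tau\mathbf 1+v'-v$. Then $\sum_k\tau_k=m\bar\tau$ and*

$$\Phi(\tau_m)\cdots\Phi(\tau_1)(\mathbf 1/m+v)=\mathbf 1/m+v'.$$

*Proof.* Since $S^2=0$, a vector $a$ with $\mathbf 1^Ta=1$ is mapped by $\Phi(\tau)$ to $R(a+\tau(e_1-\mathbf 1/m))$, whose coordinates again sum to $1$. Also $R^m=I$ and $R^{m-k+1}e_1=e_k$. So the product adds $\sum_k\tau_k(e_k-\mathbf 1/m)=v'-v$ to $a$. ∎

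*Proof of Theorem 1.* By Theorem A, it remains to show that 2 implies 3. Take $m=n+1$ and the state

$$(\hat x,a,b,g,d)\in\mathbb R^n\times(\mathbb R^m)^3\times\mathbb R^n.$$

The output is $C\hat x$. The flow and the reset are

$$\dot{\hat x}=A\hat x,\qquad\dot a=Sa,\qquad\dot b=Sb+a,\qquad\dot g=0,\qquad\dot d=Pg,$$

$$J(\hat x,a,b,g,d)=(\hat x+d,\ g,\ 0,\ 2Ra,\ -2PRb).$$

A *round* with times $\tau,\tau'>0$ consists of flowing for time $\tau$, resetting, flowing for time $\tau'$, and resetting again. Put $a^+=2\Phi(\tau)a$. During a round the last four components change as follows:

$$\begin{aligned}(a,0,0,0)&\to(e^{\tau S}a,\ \tau e^{\tau S}a,\ 0,\ 0)\to(0,0,a^+,-\tau Pa^+)\\&\to(0,0,a^+,(\tau'-\tau)Pa^+)\to(a^+,0,0,0).\end{aligned}$$

The first reset leaves $\hat x$ unchanged. The second adds $(\tau'-\tau)Pa^+$ to it. Call $m$ consecutive rounds a *sweep*.

We construct an execution such that the state at each $t_i$ is

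$$\big(x_i,\ \kappa_i(\mathbf 1/m+v_i),\ 0,0,0\big),\qquad\kappa_i>0,\quad v_i\in E,\quad\|v_i\|_\infty<\frac{h_i}{8m}.$$

Start with $\kappa_0=1$ and $v_0=0$. If $h_i=\infty$, use no further events. Otherwise put

$$\kappa_{i+1}=2^{m(\ell+1)}\kappa_i,\qquad v_{i+1}=\frac{4P'\Delta_{i+1}}{h_i\kappa_{i+1}},$$

with an integer $\ell\ge1$ so large that $\|v_{i+1}\|_\infty<\min(h_i,h_{i+1})/(8m)$.

First perform $\ell$ sweeps in which every flow lasts $h_i/(8m\ell)$. They take time $h_i/4$ and cause no jump of $\hat x$. By Proposition 1 with $v'=v$, they multiply $a$ by $2^{m\ell}$.

Then perform one sweep with

$$(\tau_k)_k=\frac{h_i}{4m}\mathbf 1+v_{i+1}-v_i,\qquad\tau_k'=\tau_k\ \ (k<m),\qquad\tau_m'=\tau_m+\frac{h_i}4.$$

These times are positive and sum to $3h_i/4$, so the sweep ends at $t_{i+1}$. By Proposition 1 it ends with $a=\kappa_{i+1}(\mathbf 1/m+v_{i+1})$. Only its last reset changes $\hat x$, and the change is

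$$\tfrac14h_i\kappa_{i+1}Pv_{i+1}=\Delta_{i+1}.$$

Hence $\hat x=x$ on $T$. Each piece contains finitely many events, so we have an execution with output $f$. ∎

### 3.2 Minimality

The dimension $n$ of Theorem A cannot be kept in general. We now compute the least dimension for each $f$.

**Definition 3.** For $\mathbf C\subseteq I_f$, let $V(\mathbf C)$ be the smallest $A$-invariant subspace containing $x_i$ for all $i\in\mathbf C$. Let

$$U(\mathbf C)=\Big\{\sum_i\lambda_ix_{i+1}\ :\ \sum_i\lambda_ix_{i+1}^-=0\Big\},$$

where the sums are finite and run over $i\in\mathbf C$ with $h_i<\infty$. Put $\rho(\mathbf C)=\dim V(\mathbf C)+\dim U(\mathbf C)$.

Both terms can be read off from $f$. The first is the rank of the columns of $H_f$ belonging to $\mathbf C$. For the second, form the matrix whose columns stack the left derivatives of $f$ at $t_{i+1}$, of orders $0,\dots,n-1$, above the right derivatives. Then $\dim U(\mathbf C)$ is its rank minus the rank of its upper half.

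**Theorem 2 (Minimal dimension).** *Let $f$ be piecewise-analytic of finite Hankel rank $n$. The least dimension of an LHS realizing $f$ is*

$$\min\ \max_l\rho(\mathbf C_l),$$

*where the minimum is over all partitions $(\mathbf C_l)$ of $I_f$ into finitely many sets. This number is at most $2n$. For every $n\ge1$ it equals $2n$ for some bounded scalar $f$ whose points of non-analyticity are integers.*

*Proof.* **Lower bound.** Take a realization of dimension $N$. For a mode $q$, let

$$Z_q=\{z:\ C_qA_q^kz=CA^kL_qz\text{ for all }k\ge0\}.$$

If $z\in Z_q$, then $L_qA_qz=AL_qz$ and $A_qz\in Z_q$. Thus $L_qZ_q$ is $A$-invariant.

Classify the bounded pieces $i$ by the transition $(q,q')$ taken at $t_{i+1}$, and let $\mathbf C$ be one class. For $i\in\mathbf C$, the vector $z_i=z(t_{i+1}^-)$ lies in $Z_q$, as one sees by comparing left derivatives. Moreover,

$$x_{i+1}^-=L_qz_i,\qquad x_{i+1}=L_{q'}J_{q,q'}z_i.$$

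Since $x_i=e^{-Ah_i}x_{i+1}^-$, we get

$$V(\mathbf C)\subseteq L_qZ_q,\qquad U(\mathbf C)\subseteq L_{q'}J_{q,q'}(Z_q\cap\ker L_q).$$

Therefore $\rho(\mathbf C)\le\dim Z_q\le N$. An unbounded piece $i$ is put in a class of its own. For it, $U=0$ and $V\subseteq L_qZ_q$ with $q=q(t_i)$.

**Upper bound.** Fix a partition and write $V_l,U_l$ for its subspaces. There is a linear map $D_l$ on $\mathbb R^n$ with

$$u^{(i)}:=x_{i+1}-D_lx_{i+1}^-\in U_l\qquad(i\in\mathbf C_l,\ h_i<\infty).$$

To obtain it, choose a basis of the span of the vectors $x_{i+1}^-$ from among them, and send each basis vector to the corresponding $x_{i+1}$.

During a piece in $\mathbf C_l$ we use a state $(\hat x,u)\in V_l\times U_l$. It is written in fixed bases and padded with zeros to dimension $\max_l\rho(\mathbf C_l)$. We may use finitely many flows and finitely many resets in any order, by taking as modes the pairs consisting of a flow and the reset that precedes it.

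In all flows $\dot{\hat x}=A\hat x$ and $y=C\hat x$. Either $u$ is constant, or one coordinate obeys $\dot u_k=u_k$ and the others are constant. Inside a piece we allow the resets that multiply one coordinate of $u$ by $2$, $1/3$, $1$, $-1$ or $0$.

The numbers $2^j3^{-j'}$, with integers $j,j'\ge0$, are dense in $(0,\infty)$. So every positive number has the form $2^j3^{-j'}e^\tau$ with $\tau>0$ as small as we wish. Consequently, any $u$ with no zero coordinate can be steered to $u^{(i)}$ within the piece, using finitely many events.

At $t_{i+1}$, with $i+1\in\mathbf C_{l'}$, apply

$$(\hat x,u)\mapsto\big(\Pi_{l'}(D_l\hat x+u),\ \phi(\hat x,u)\mathbf 1\big).$$

Here $\Pi_{l'}$ is a fixed projection onto $V_{l'}$, and $\phi$ is a coordinate functional that does not vanish at $(x_{i+1}^-,u^{(i)})$. Such a functional exists because $\Delta_{i+1}\ne0$. The new state has $\hat x=x_{i+1}$, and its $u$ has no zero coordinate. Starting from $(x_0,\mathbf 1)$, we obtain the output $f$.

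**Worst case.** Clearly $\rho\le2n$. Take an observable pair of size $n$ with scalar output. For each odd integer $k\ge1$, prescribe

$$(x(k^-),x(k))=\mu_{2n}\big(1/(k+1)\big),$$

and solve $\dot x=Ax$ on $[k-1,k)$ and on $[k,k+1)$. Then $f=Cx$ is bounded, has rank $n$, and is non-analytic at every odd $k$. In a finite partition, some class contains infinitely many pieces ending at odd integers. Any $2n$ of the prescribed vectors are independent, so $V=U=\mathbb R^n$ for this class. ∎

## 4. Realization theory without state jumps

### 4.1 Existence of a realization

Without jumps the rank condition is no longer sufficient. The missing condition is the following.

**Definition 4 (Width).** Let $f$ be piecewise-analytic of finite Hankel rank $n$, and put $j_f=(f,f',\dots,f^{(n-1)})$. For $c>0$, define a partial order on $T$ by

$$s\preceq_ct\iff s\le t\ \text{ and }\ \|j_f(t)-j_f(s)\|\le e^{ct}-e^{cs}.$$

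The *width* of $f$ is the least integer $w$ such that, for some $c>0$, no antichain of $\preceq_c$ has more than $w$ elements. It is $\infty$ if there is no such integer.

For $\kappa\ge1$ and $0\le s\le t$ we have

$$\kappa(e^{ct}-e^{cs})\le e^{\kappa ct}-e^{\kappa cs}.\tag{2}$$

Since $j_f=\mathcal Ox$ with $\mathcal O$ injective, the width does not change if $j_f$ is replaced by $x$. From now on we define $\preceq_c$ using $x$.

**Example 1.** For each $k\ge1$, let $f$ take the values $1/k,2/k,\dots,1$ on $k$ equal half-open subintervals of $[k,k+e^{-k^2})$. Let $f=0$ elsewhere. Then $f$ is bounded and has rank one. For fixed $c$ and large $k$, one point from each subinterval gives an antichain of size $k$. So the width is infinite.

**Definition 5 (Visible modes).** Modes $q,q'$ are *indistinguishable* if $C_qA_q^k=C_{q'}A_{q'}^k$ for all $k\ge0$. The equivalence classes are the *visible modes*.

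**Theorem 3 (Existence of a jump-free realization).** *The map $f$ is realized by a jump-free LHS if and only if it is piecewise-analytic and has finite Hankel rank $n$ and finite width $w$. In that case the least number of visible modes of a jump-free realization is $w$. This minimum is attained by a system of dimension $nw+1$ with $w(n(w-1)+1)$ modes.*

The proof uses the theorem of Dilworth (1950): a partially ordered set, finite or not, whose antichains have at most $w<\infty$ elements is a union of $w$ chains. These chains may be arbitrary subsets of $T$, so we first have to regularize them.

**Proposition 2.** *Suppose that no antichain of $\preceq_c$ has more than $w$ elements. Then $T$ can be partitioned into at most $w$ chains, each of which is a union of pieces.*

*Proof.* Each piece is a chain. Indeed, among $w+1$ points of the piece close to $t$, two are comparable. Letting the points tend to $t$ gives $\|\dot x(t)\|\le ce^{ct}$, because $x$ is continuously differentiable on the piece. Now integrate.

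By Dilworth's theorem, we can colour $T$ with $w$ colours so that each colour class is a chain. We show how to make a piece $I=[t_i,t_{i+1})$ monochromatic, keeping this property and the colours before $t_i$.

Let $b_1$ be the colour of $t_i$. If $I$ is unbounded, give all of $I$ the colour $b_1$.

Suppose $I$ is bounded. Let $T_b^-$ and $T_b^+$ be the sets of times of colour $b$ in $[0,t_i)$ and in $[t_{i+1},\infty)$. If $b$ occurs in $I$, let $l_b$ and $r_b$ be the infimum and supremum of its occurrences there. Extend $x|_I$ continuously to the closure of $I$. Taking limits and using the triangle inequality gives, for all elements of the sets involved,

- $T_a^-\preceq_cT_b^+$ if $l_a\le r_b$;
- $T_{b_1}^-\preceq_cI$;
- $I\preceq_cT_b^+$ if $r_b=t_{i+1}$.

If $r_{b_k}<t_{i+1}$, some colour $b_{k+1}$ occurs at times decreasing to $r_{b_k}$. It satisfies $l_{b_{k+1}}\le r_{b_k}<r_{b_{k+1}}$. Thus we obtain distinct colours $b_1,\dots,b_j$ with $r_{b_j}=t_{i+1}$. Recolour as follows:

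- colour $b_1$ is given to $T_{b_1}^-\cup I\cup T_{b_j}^+$;
- colour $b_{k+1}$ is given to $T_{b_{k+1}}^-\cup T_{b_k}^+$, for $1\le k<j$;
- every other colour $b$ is given to $T_b^-\cup T_b^+$.

These sets are chains and partition $T$.

Carry this out for $i=0,1,\dots$ in turn. Any two times receive their final colours after finitely many steps. Hence the final colour classes are chains. ∎

*Proof of Theorem 3.* **only if.** The first two conditions follow from Theorem A. Choose $\alpha>0$ with $\|A_q\|\le\alpha$ for all $q$. Since $z$ is continuous, for $s\le t$ we have

$$e^{-\alpha t}\|z_0\|\le\|z(t)\|\le e^{\alpha t}\|z_0\|,\qquad\|z(t)-z(s)\|\le\|z_0\|(e^{\alpha t}-e^{\alpha s}).\tag{3}$$

Indistinguishable modes have the same matrix $L_q$. By (1), (2) and (3), for large $c$ the times at which a given visible mode is active form a chain. So $w$ is at most the number of visible modes.

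**if.** Take $c$ as in the definition of the width, and let $T_1,\dots,T_w$ be the chains of Proposition 2. On $T_b$, the map $x$ is 1-Lipschitz as a function of $e^{ct}$. Extend it to the closure of $T_b$, interpolate linearly in that variable across the gaps, and continue by constants beyond the ends. This gives maps $\gamma_b:T\to\mathbb R^n$ with

$$\gamma_b=x\ \text{ on }T_b,\qquad\|\gamma_b(t)-\gamma_b(s)\|\le e^{ct}-e^{cs}\quad(s\le t).$$

Put $\nu=n(w-1)$. Choose $v_0,\dots,v_\nu\in\mathbb R^\nu$ whose convex hull contains the product of $w-1$ unit balls of $\mathbb R^n$. The state is $(u_1,\dots,u_w,\theta)\in(\mathbb R^n)^w\times\mathbb R$, with $u_b(0)=\gamma_b(0)$ and $\theta(0)=1$. For $1\le b\le w$ and $0\le k\le\nu$, the mode $(b,k)$ is

$$\dot u_b=Au_b,\qquad(\dot u_a)_{a\ne b}=c\theta v_k,\qquad\dot\theta=c\theta,\qquad y=Cu_b.$$

Thus $\theta=e^{ct}$. Modes with the same $b$ are indistinguishable.

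Suppose that $u_a(t_i)=\gamma_a(t_i)$ for all $a$, and that piece $i$ lies in $T_b$. If the piece is unbounded, stay in mode $(b,0)$. Otherwise put $\Theta=e^{ct_{i+1}}-e^{ct_i}$ and write

$$\big(\gamma_a(t_{i+1})-\gamma_a(t_i)\big)_{a\ne b}=\Theta\sum_k\lambda_kv_k,\qquad\lambda_k\ge0,\quad\sum_k\lambda_k=1.$$

Run the modes $(b,k)$ with $\lambda_k>0$ in turn, each until $\theta$ has increased by $\lambda_k\Theta$. This takes exactly the length of the piece, and it gives $u_a(t_{i+1})=\gamma_a(t_{i+1})$ for $a\ne b$. On the piece $u_b=x=\gamma_b$, so the output is $f$. By continuity, $u_b(t_{i+1})=\gamma_b(t_{i+1})$ as well. Induction completes the proof. ∎

### 4.2 Minimality

Width one means that $x$ is continuous, so that $f$ is analytic. For all larger widths, the construction above has the best possible size.

**Theorem 4 (Sharpness).** *For all $n\ge1$ and $w\ge2$ there is a bounded scalar $f$ of Hankel rank $n$ and width $w$ such that every jump-free realization of $f$ has dimension at least $nw+1$ and at least $w(n(w-1)+1)$ modes.*

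*Proof.* **Construction.** Fix an observable pair $(C,A)$ of size $n$ with scalar output, and put $\nu=n(w-1)$. We construct a bounded Lipschitz map $u=(u_1,\dots,u_w):T\to(\mathbb R^n)^w$ and a right-continuous, piecewise constant map $\beta:T\to\{1,\dots,w\}$ such that

$$\dot u_b=Au_b\quad\text{on every interval where }\beta=b.$$

We then set $x(t)=u_{\beta(t)}(t)$ and $f=Cx$. Constants in $O(\cdot)$ depend only on $n$, $w$ and $A$.

A *transfer* joins any $u'$ to any $u''$ in time $h\le1$. In its first half, take $\beta=1$ and move each $u_a$ with $a\ge2$ at constant velocity to $e^{-Ah/2}u_a''$. In its second half, take $\beta=2$, let these components obey $\dot u_a=Au_a$, and move $u_1$ at constant velocity to $u_1''$. The speed is

$$O\big(\|u'\|+\|u''\|+\|u''-u'\|/h\big).$$

For a large integer $k$, put $\varepsilon=e^{-k^2}$ and $\sigma_j=j/k$ for $j=1,\dots,k$. In a *scan* starting at time $s$, the map $\beta$ takes the values $1,\dots,w$ in turn, each for time $\varepsilon^2$, while every component obeys $\dot u_a=Au_a$. For every $k\ge k_0$, with $k_0$ large, we place $w+1$ groups of $k$ scans in $[k,k+1)$.

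- *Group $0$.* The scans start at $s_{0,j}=k+\varepsilon\sigma_j$, with $u(s_{0,j})=\varepsilon\mu_{nw}(\sigma_j)$. Consecutive scans are joined by transfers.
- *Group $b$, for $1\le b\le w$.* The scans start at $s_{b,j}=k+\frac12+\varepsilon(2b+\sigma_j)$. With $u_a^*=ae_1\in\mathbb R^n$, we prescribe $u_b(s_{b,1})=u_b^*$ and
$$\big(u_a(s_{b,j})\big)_{a\ne b}=(u_a^*)_{a\ne b}+\varepsilon(\sigma_j^2,\dots,\sigma_j^{\nu+1})^T.$$
Between consecutive scans $\beta=b$, and the components $a\ne b$ move at constant velocity.

Put $u=0$ and $\beta=1$ before time $k_0-\frac12$, and fill all remaining gaps with transfers.

Gaps within a group have length at least $\varepsilon/(2k)$ and require a displacement $O(\varepsilon/k)$. Gaps between groups $b$ and $b+1$, for $b\ge1$, have length at least $\varepsilon/2$ and require a displacement $O(\varepsilon)$. All other gaps have length between $1/4$ and $1$. Hence $u$ is bounded and Lipschitz. Moreover, $u=u^*+O(\varepsilon)$ on the interval $W$ spanned by groups $1,\dots,w$, and $W$ has length $O(\varepsilon)$.

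The values $x(s_{0,j})=\varepsilon\mu_n(\sigma_j)$ span $\mathbb R^n$, so $f$ has rank $n$. For large $c$ each set $\beta^{-1}(b)$ is a chain, so the width is at most $w$. It is exactly $w$ by Theorem 3, once the dimension bound below is proved.

**Consequence of a scan.** Fix a jump-free realization of dimension $N$. Write $O^*(X)$ for a quantity bounded by $e^{\gamma k}X$, where $\gamma$ may depend on the realization but not on $k$. A quantity $O^*(\varepsilon)$ decays faster than every exponential in $k$.

For a scan starting at $s$, let $\Lambda$ be the matrix obtained by stacking the matrices $L_{q(s+(a-1)\varepsilon^2)}$ for $a=1,\dots,w$. By (1) and (3),

$$u(s)=\Lambda z(s)+O^*(\varepsilon^2).\tag{4}$$

There are at most $|Q|^w$ such matrices. So for large $k$, each group contains $nw+1$ scans with the same $\Lambda$.

**Dimension.** Take $nw$ scans of group $0$ with the same $\Lambda$. By (4), the vectors $\mu_{nw}(\sigma_j)$ of these scans lie within $O^*(\varepsilon)$ of the range of $\Lambda$. They are bounded, and their Vandermonde determinant has modulus at least $k^{-nw(nw+1)/2}$. Thus $\Lambda$ has rank $nw$ for large $k$, and $N\ge nw$.

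If $N=nw$, then $\Lambda$ is one of finitely many invertible matrices, and (4) gives $z(s_{0,j})=O^*(\varepsilon)$. This contradicts the lower bound in (3), since $z_0\ne0$.

**Number of modes.** If $s,t\in W$ and $q(s)=q(t)$, then $x(t)-x(s)=O^*(\varepsilon)$ by (1) and (3). On the other hand,

$$\|x(t)-x(s)\|=|\beta(t)-\beta(s)|+O(\varepsilon).$$

So for large $k$, each mode occurs in $W$ with at most one value of $\beta$.

Suppose $|Q|<w(\nu+1)$. Then for some $b$, the set $Q_b$ of modes occurring in $W$ with $\beta=b$ has at most $\nu$ elements. Put $s_*=s_{b,1}$ and

$$Y=\operatorname{span}\{(1,A_qz(s_*)):q\in Q_b\},\qquad\dim Y\le\nu.$$

On $[s_*,s_{b,k}]$ we have $\beta=b$ except for a total time of at most $kw\varepsilon^2$. On this interval we also have $A_qz(t)=A_qz(s_*)+O^*(\varepsilon)$. Integrating $(1,\dot z)$ shows that every difference

$$\big(s_{b,j}-s_{b,j'},\ z(s_{b,j})-z(s_{b,j'})\big)$$

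lies within $O^*(\varepsilon^2)$ of $Y$.

Choose $\nu+2\le nw+1$ scans $j_0,\dots,j_{\nu+1}$ of group $b$ with the same $\Lambda$. Let $\Lambda'$ be $\Lambda$ without its $b$th block. Apply the map $(t,z)\mapsto(t,\Lambda'z)/\varepsilon$ to the differences and use (4). It follows that the vectors

$$\mu_{\nu+1}(\sigma_{j_l})-\mu_{\nu+1}(\sigma_{j_0}),\qquad l=1,\dots,\nu+1,$$

lie within $O^*(\varepsilon)$ of a proper subspace of $\mathbb R^{\nu+1}$. Their determinant is therefore $O^*(\varepsilon)$. But it is a Vandermonde determinant in $\nu+2$ distinct multiples of $1/k$, so its modulus is at least $k^{-(\nu+1)(\nu+2)/2}$. For large $k$ this is a contradiction. ∎

### 4.3 Dwell time and realizations with two modes

The example in Theorem 4 has arbitrarily short pieces. When these are excluded, the number of modes collapses again. An execution has a *dwell time* if $\inf_k(s_{k+1}-s_k)>0$.

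**Theorem 5 (Two modes).** *The following are equivalent.*

1. *The map $f$ is the output of an execution with a dwell time of a jump-free LHS.*
2. *The map $f$ is piecewise-analytic, $n=\operatorname{rank}H_f<\infty$, $\inf_ih_i>0$, and $\sup_te^{-ct}\|f(t)\|<\infty$ for some $c>0$.*
3. *Statement 1 holds with two modes and dimension at most $4n+6$.*

One mode produces only analytic outputs, so two is the least possible number for all other $f$. The example in Theorem 2 satisfies statement 2. Hence the dimensions in Theorems 1 and 5 are optimal up to constant factors.

*Proof.* Statement 1 implies 2 by Theorem A and (3), since each $t_i$ is an event time. Statement 3 contains 1. Assume 2, and increase $c$ so that $c\ge\|A\|$.

Put $h=\min(1,\inf_ih_i)$. By observability, $\|x_i\|$ is at most a constant times the supremum of $\|f\|$ on $[t_i,t_i+h)$. So the vectors $e^{-ct_i}x_i$ are bounded. Since $c\ge\|A\|$, the vectors $e^{-ct_i}\Delta_i$ are bounded too.

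Use the register of Definition 2 with the odd number $m\in\{n+1,n+2\}$. Put

$$\delta=\frac h{5m+3},\qquad v_0=0,\qquad v_i=\frac{P'\Delta_i}{\kappa e^{ct_i}}\ \ (i\ge1),\qquad a_i=\mathbf 1/m+v_i,$$

with $\kappa$ so large that $\|v_i\|_\infty\le\delta/2$ for all $i$.

For $\xi=(d,g,a)\in(\mathbb R^m)^3$, define

$$F_1\xi=\Big(-\frac\pi{2\delta}g,\ \frac\pi{2\delta}d,\ Sa\Big),\qquad M\xi=(a,Rd,g).$$

The matrix $M$ is orthogonal, and $M^3=\operatorname{diag}(R,R,R)$. Thus $M^{3m}=I$ with $3m$ odd, so $\det M=1$. Hence $M=e^{\delta F_2}$ for a real matrix $F_2$.

Consider $\dot\xi=F_{q(t)}\xi$ with $\xi(0)=(a_0,0,0)$. Suppose $\xi(t_i)=(a_i,0,0)$. If $h_i=\infty$, stay in mode 1. Otherwise put

$$\bar\tau=\frac{h_i-(3m+3)\delta}m\ge2\delta,\qquad(\tau_k)_k=\bar\tau\mathbf 1+v_{i+1}-v_i.$$

Then $\tau_k\ge\delta$ for all $k$. Use the following schedule.

1. Run mode 1 for time $\delta$. The state becomes $(0,a_i,0)$.
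2. Run mode 2 for time $\delta$. The state becomes $(0,0,a_i)$.
3. For $k=1,\dots,m$, run mode 1 for time $\tau_k$ and then mode 2 for time $3\delta$. Each such pair maps $(0,0,a)$ to $(0,0,\Phi(\tau_k)a)$. By Proposition 1 the state becomes $(0,0,a_{i+1})$.
4. Remain in mode 2 for a further time $\delta$. The state becomes $(a_{i+1},0,0)$.

The total time is $h_i$, and every stay lasts at least $\delta$. At each switch strictly inside the piece, $d=0$. At $t_{i+1}$ the switch is from mode 2 to mode 1.

Put $\zeta=\kappa e^{ct}\xi$ and $G(d,g,a)=Pd$. Then $\dot\zeta=(F_{q(t)}+cI)\zeta$. Also $G\zeta(t_i)=\Delta_i$ for $i\ge1$, and $G\zeta=0$ at all other switches.

Adjoin a continuous state $u\in\mathbb R^n$ with $u(0)=x_0$ and

$$\begin{aligned}\text{mode 1:}&\quad\dot u=Au,&&y=Cu;\\ \text{mode 2:}&\quad\dot u=A(u-G\zeta)+G(F_2+cI)\zeta,&&y=C(u-G\zeta).\end{aligned}$$

Let $\hat x=u$ in mode 1 and $\hat x=u-G\zeta$ in mode 2. Between switches $\dot{\hat x}=A\hat x$. At a switch from mode 2 to mode 1, $\hat x$ jumps by $G\zeta$, and at the opposite switch it jumps by $-G\zeta$. Therefore $\hat x=x$ and $y=f$. The state $(u,\zeta)$ is continuous and has dimension $n+3m\le4n+6$. ∎

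## 5. Conclusions

The Hankel rank condition of [WPP] already guarantees a realization with one mode and one linear reset map. Together with finite width, it characterizes the outputs of jump-free switched linear systems, and the width is then the least number of visible modes. We have not determined the best constants in the dimensions $5n+3$ and $4n+6$. State-triggered events and identification from noisy samples are also left open.
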